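\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Two Moments Suffice: A Simple Proof of the Adversarial Fragility\\ of Classifiers with Feature Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that sees only $M$ random linear features of an $N$-dimensional input can withstand large random noise and still be fooled by a small designed perturbation. Yi, Xie, Zhou, Wu, Xu and Mudumbai quantified this in a theorem whose proof uses tail bounds for random projections and a further large deviation estimate. In this paper, we derive all the probabilistic claims of that theorem, with the same thresholds, from one variance bound and Chebyshev's inequality. The variance bound is proved in a few lines from the first two moments of a chi-square variable. The same two moments also give their companion theorem on nonlinear compression, with no appeal to random matrix theory. Both proofs are self-contained and give explicit failure probabilities.
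\end{abstract}

\tableofcontents

\section{Introduction}

Modern classifiers often keep their accuracy under heavy random noise, yet change their decisions under tiny perturbations chosen by an attacker \cite{szegedy}. Yi et al.\ \cite{yi} proposed to explain this by feature compression: the decision depends on the input in $\R^N$ only through $M\ll N$ features. Their main theorem \cite[Theorem 1]{yi} treats Gaussian linear features. It makes four probabilistic claims, two about attacks and two about random noise, and adds a deterministic guarantee for attack detection. A second theorem \cite[Theorem 2]{yi} compares worst-case and random perturbations of a differentiable feature map.

In this paper, we show that the four probabilistic claims are instances of one elementary fact. Let $P$ be the projector onto the feature subspace, let $\bv$ be a fixed vector, and let $\bw$ be spherical noise of length $l\ge0$. Then
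$$
\|P(\bv+\bw)\|^2 \quad\text{has mean}\quad \mu=\frac MN\left(\|\bv\|^2+l^2\right)\quad\text{and variance at most}\quad \frac{2\mu^2}{M}.
$$
The case $l=0$ gives the two attacks, which we write down explicitly, and the general case gives the two claims about noise. The computation is short because we average over $P$ before averaging over $\bw$. Signal and noise then interact only through the single inner product $\langle\bv,\bw\rangle$.

\subsection{Related Works}

The only earlier proof of the main theorem that we know is the one in \cite{yi}, which also appears in the shorter paper \cite{xie}. It solves a least-norm problem, identifies the law of $P$ on the Grassmannian, and applies the two tail bounds of Dasgupta and Gupta \cite{dg}. This covers three of the four probabilistic claims. For the fourth, it asserts that $\|P(\bv+\bw)\|^2$ is close to $\mu$ by a large deviation analysis, which is not given. We prove this closeness directly, and it makes the other estimates unnecessary. For the nonlinear theorem, \cite{yi} uses a singular value decomposition, bounds on the extreme singular values of Gaussian matrices, and Gaussian concentration for Lipschitz functions. We use one test vector and Chebyshev's inequality. Three steps are retained from \cite{yi}: the passage to the projector $P$, the triangle inequality for detection, and the linearization followed by Jensen's inequality in the nonlinear case.

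The gap between random and adversarial perturbations was quantified earlier by Fawzi, Fawzi and Frossard \cite{fff}. Fawzi, Moosavi-Dezfooli and Frossard \cite{fmf} obtained the square root of a dimension ratio for attacks confined to a random subspace. More recently, Gao et al.\ \cite{gao} studied feature compression in concrete neural network models. These works concern different models from the one considered here.

Our tools are classical. Computing rotation-invariant averages by comparison with a Gaussian is a standard device, explained for example by Folland \cite{folland}. The constants it yields here are moments of the beta law of a projected squared length, see Frankl and Maehara \cite{fm}. Our test vector is the first step of the bidiagonalization of a Gaussian matrix used by Silverstein \cite{silverstein}. The contribution of this paper is the reduction of both theorems to these devices. None of the cited results is used in the proofs.

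\medskip
\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A $\chi^2_k$ variable is a sum of squares of $k$ independent $\mathcal N(0,1)$ variables. It has mean $k$ and variance $2k$, and hence second moment $k(k+2)$. If $\bo$ is uniform on the unit sphere of $\R^N$, then sign changes and permutations of the coordinates show that
\begin{equation}\label{eq:sphere}
\E\,\bo=0,\qquad \E\,\bo\bo^T=I/N.
\end{equation}

\section{Problem Statement}

We work in the model of \cite{yi}. Each label $j$ has a set of codewords $\cX_j\subset\R^N$, and these sets are disjoint. Fix a signal $\bx\in\R^N$, a radius $r>0$ and a target label $i\ne1$. Let $\bc_j$ be a point of $\cX_j$ nearest to $\bx$. The signal belongs to label $1$, in the sense that $\bc_1$ is nearest to $\bx$ among all codewords and is at distance less than $r$. Put
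$$
d=\|\bx-\bc_1\|<r,\qquad D=\|\bx-\bc_i\|.
$$
Here $D>0$, because $d\le D$ and $\bc_1\ne\bc_i$.

Given a compression function $\bh:\R^N\to\R^M$, the classifier assigns label $j$ exactly on the region
$$
\cR_j=\{\by\in\R^N:\ \bh(\by)=\bh(\bb)\text{ for some $\bb$ with }\|\bb-\bc_j\|<r\}.
$$
Clearly $\bx\in\cR_1$. In \cite{yi} the classifier outputs a single label, so the model presupposes $\bx\notin\cR_i$. A random $\bh$ may violate this, and we keep that possibility visible in Theorem \ref{thm:linear}.

\subsection{The Detection Rule}

The detector of \cite{yi} checks the output label against the uncompressed input. When an input $\by$ receives label $i$, the detector reports an attack if $\operatorname{dist}(\by,\cX_i)>r$.

\section{Theoretical Analysis}

\subsection{Classifiers with Linear Compression}

The following is \cite[Theorem 1]{yi} with an explicit failure probability $p$. If $M\le N/2$, then $p\le 8/(M\epsilon^2)$. So when $M\ll N$ and $M$ is large, the conclusions hold with high probability, uniformly in $\bx$, $r$, $l$ and the codewords.

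\begin{theorem}\label{thm:linear}
Let $\bh(\by)=A\by$, where $A\in\R^{M\times N}$, $M<N$, has independent $\mathcal N(0,1)$ entries. Let $0<\epsilon\le1$, and put
$$
\rho=\frac MN,\qquad p=\frac{2}{M\epsilon^2(1-\rho)^2}.
$$
\begin{enumerate}
\item[1)] With probability at least $1-p$, either $\bx$ already lies in $\cR_i$, or there is a $\bw$ with
$$
\bx+\bw\in\cR_i,\qquad \|\bw\|\le\sqrt{(1+\epsilon)\rho}\,D-r.
$$
With probability at least $1-p$, there is a $\bw$ with
$$
\bx+\bw\notin\cR_1,\qquad \|\bw\|\le r-\sqrt{(1-\epsilon)\rho}\,d.
$$
\item[2)] Let $\bw$ be uniform on the sphere of radius $l\ge0$ and independent of $A$. If
\begin{equation}\label{eq:noisei}
l<\sqrt{\frac{1-\epsilon}{1+\epsilon}}\,D-\frac{r}{\sqrt{(1+\epsilon)\rho}},
\end{equation}
then $\bx+\bw\notin\cR_i$ with probability at least $1-p$. If
\begin{equation}\label{eq:noise1}
l<(1-\epsilon)\sqrt{\frac{r^2-\rho d^2}{\rho}},
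\end{equation}
then $\bx+\bw\in\cR_1$ with probability at least $1-p$.
\item[3)] If $\bx+\bw$ receives label $i$ and $\|\bw\|<D-r$, then the detector reports an attack.
\end{enumerate}
\end{theorem}

All the probability in the proof is contained in one lemma. Let $P$ be the orthogonal projector onto the row space of $A$. It has rank $M$ almost surely.

\begin{lemma}\label{lem:moments}
Fix $\bv\in\R^N$, and let $\bw$ be uniform on the sphere of radius $l\ge0$ and independent of $A$. Then $Z=\|P(\bv+\bw)\|^2$ has mean $\mu=\rho(\|\bv\|^2+l^2)$ and variance at most $2\mu^2/M$.
\end{lemma}

\begin{proof}
The law of the row space of $A$ is rotation invariant. Hence there are constants $\kappa_k$ such that $\E\|P\bu\|^k=\kappa_k\,\E\|\bu\|^k$ for every fixed $\bu$ and, by conditioning, for every random $\bu$ independent of $A$.

First take $\bu$ to be a standard Gaussian vector. Then $\|\bu\|^2$ is $\chi^2_N$ and, given $A$, $\|P\bu\|^2$ is $\chi^2_M$. Therefore
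$$
\kappa_2=\rho,\qquad \kappa_4=\frac{M(M+2)}{N(N+2)}=\rho^2\,\frac{1+2/M}{1+2/N}.
$$
Now take $\bu=\bv+\bw$, so that $\|\bu\|^2=s+2\langle\bv,\bw\rangle$ with $s=\|\bv\|^2+l^2$. By (\ref{eq:sphere}) and $2\|\bv\|l\le s$,
$$
\E\|\bu\|^2=s,\qquad \E\|\bu\|^4=s^2+\frac{4\|\bv\|^2l^2}{N}\le s^2\left(1+\frac1N\right).
$$
Multiplying by $\kappa_2$ and $\kappa_4$ gives $\E Z=\mu$ and $\E Z^2\le(1+2/M)\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The decision regions are cylinders:
\begin{equation}\label{eq:region}
\by\in\cR_j\iff\|P(\by-\bc_j)\|<r.
\end{equation}
Indeed, $A\by=A\bb$ is equivalent to $P\by=P\bb$. This forces $\|\bb-\bc_j\|\ge\|P(\by-\bc_j)\|$, and $\bb=\bc_j+P(\by-\bc_j)$ attains equality.

Put $t=\epsilon(1-\rho)<\epsilon$. By Lemma \ref{lem:moments} and Chebyshev's inequality, for each fixed $\bv$ and $l$ we have
\begin{equation}\label{eq:key}
(1-t)\mu\le\|P(\bv+\bw)\|^2\le(1+t)\mu
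\end{equation}
with probability at least $1-2/(Mt^2)=1-p$. Each of the four probabilistic claims uses (\ref{eq:key}) once.

\smallskip
1) Let $\bv=\bx-\bc_i$ and $a=\sqrt{(1+\epsilon)\rho}\,D$. With $l=0$, (\ref{eq:key}) gives $\|P\bv\|<a$. If $a<r$, then $\bx\in\cR_i$. Otherwise the attack $\bw=-(1-r/a)P\bv$ has norm at most $a-r$, and
$$
\|P(\bv+\bw)\|=(r/a)\|P\bv\|<r.
$$

Next let $\bv=\bx-\bc_1$ and $a'=\sqrt{(1-\epsilon)\rho}\,d<r$. With $l=0$, (\ref{eq:key}) gives $\|P\bv\|\ge a'$. Take $\bw$ of length $r-a'$ in the direction of $P\bv$, or in any direction of the row space if $P\bv=0$. Then
$$
\|P(\bv+\bw)\|=\|P\bv\|+r-a'\ge r.
$$

2) Under (\ref{eq:noisei}), the right side of (\ref{eq:noisei}) is positive, which means that $(1-\epsilon)\rho D^2>r^2$. For $\bv=\bx-\bc_i$, (\ref{eq:key}) then gives
$$
\|P(\bv+\bw)\|^2\ge(1-t)\rho(D^2+l^2)>r^2.
$$

Under (\ref{eq:noise1}), we have $\rho l^2<(1-\epsilon)(r^2-\rho d^2)$. For $\bv=\bx-\bc_1$, it follows from this and $d<r$ that
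$$
\mu=\rho d^2+\rho l^2<r^2-\epsilon(r^2-\rho d^2)\le(1-t)r^2.
$$
So (\ref{eq:key}) gives $\|P(\bv+\bw)\|^2<(1-t^2)r^2<r^2$.

\smallskip
3) The triangle inequality gives $\operatorname{dist}(\bx+\bw,\cX_i)\ge D-\|\bw\|>r$.
\end{proof}

\noindent{\bf Remarks:} (1) The alternative $\bx\in\cR_i$ in part 1) is the case that the model of \cite{yi} excludes, since $\bx$ would carry two labels. The proof resorts to it only when the claimed bound on $\|\bw\|$ is negative. (2) The restriction $\epsilon\le1$ loses nothing. For $\epsilon>1$, the bounds containing $\sqrt{1-\epsilon}$ are undefined, condition (\ref{eq:noise1}) is never met, and the targeted bound follows from the case $\epsilon=1$. (3) The proof gives more than is claimed in \cite{yi}. As soon as the right side of (\ref{eq:noisei}) is positive, noise of \emph{any} fixed length $l$ avoids label $i$ with probability at least $1-p$.

\subsection{Classifiers with Nonlinear Compression}

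We turn to \cite[Theorem 2]{yi}. The hypothesis $J\ne0$ below is tacit there, and it cannot be dropped: if every coordinate of $\bh(\by)$ equals $\|\by-\bx\|^2$, then the ratio in the theorem is $1$.

\begin{theorem}\label{thm:nonlinear}
Let $\bh:\R^N\to\R^M$ be measurable, and differentiable at $\bx$ with Jacobian $J\ne0$. Let $\bo$ be uniform on the unit sphere. Then the limit
$$
L=\lim_{\epsilon\downarrow0}\ \frac{\sup_{\|\bw\|\le\epsilon}\|\bh(\bx+\bw)-\bh(\bx)\|}{\E_{\bo}\|\bh(\bx+\epsilon\bo)-\bh(\bx)\|}
$$
exists, and $L\ge\sqrt{N/M}$. If $J$ has independent $\mathcal N(0,1)$ entries and $\delta>0$, then with probability at least $1-16/(N\delta^2)$,
$$
L\ge(1-\delta)\sqrt{\frac{N+M}{M}}.
$$
\end{theorem}

\begin{proof}
Differentiability gives $\bh(\bx+\bw)-\bh(\bx)=J\bw+o(\epsilon)$ uniformly over $\|\bw\|\le\epsilon$. Hence $L=\|J\|/\E_{\bo}\|J\bo\|$, where the denominator is positive because $J\neq0$. By (\ref{eq:sphere}), $(\E_{\bo}\|J\bo\|)^2\le\E_{\bo}\|J\bo\|^2=\|J\|_F^2/N$, so
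\begin{equation}\label{eq:ratio}
L^2\ge N\|J\|^2/\|J\|_F^2.
\end{equation}
Each of the rows $J_1,\dots,J_M$ of $J$ has norm at most $\|J\|$. Thus $L^2\ge N/M$.

In the Gaussian case we may assume $\delta<1$ and $N\delta\ge1$, as otherwise the claim is trivial. Test $J$ on its own normalized first row $\be=J_1/\|J_1\|$:
$$
\|J\|^2\ge\|J\be\|^2=\|J_1\|^2+\sum_{k=2}^M\langle J_k,\be\rangle^2.
$$
Given $J_1$, the $M-1$ inner products are independent $\mathcal N(0,1)$ variables. So $\|J\be\|^2$ is $\chi^2_{N+M-1}$, while $\|J\|_F^2$ is $\chi^2_{MN}$. Both have at least $N$ degrees of freedom. By Chebyshev's inequality, each lies within a factor $1\pm\delta/2$ of its mean, except with probability at most $8/(N\delta^2)$. When both do, (\ref{eq:ratio}) gives
\[
L^2\ge\frac{1-\delta/2}{1+\delta/2}\cdot\frac{N+M-1}{M}\ge(1-\delta)\cdot\frac{(1-\delta)(N+M)}{M}.\qedhere
\]
\end{proof}

\section{Conclusions}

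We proved both theorems of \cite{yi}, with their original thresholds, from rotation invariance, two chi-square moments and Chebyshev's inequality. In the linear case, a single variance bound accounts for both attacks and for both claims about noise, and it shows that the upper limit on the noise length in (\ref{eq:noisei}) is unnecessary. In the nonlinear case, the factor $N+M$ comes from counting degrees of freedom when the Jacobian is applied to one of its rows.

\appendix

\section{Exponentially Small Failure Probabilities}

The proofs above are complete without this appendix. The statement of \cite[Theorem 1]{yi} specifies no rate, but its proof gives a rate exponential in $M$ for three of the four probabilistic claims. The Gaussian substitution in Lemma \ref{lem:moments} gives such a rate for all four, with a smaller constant in the exponent. We show that, for $0<t\le1$, (\ref{eq:key}) fails with probability at most $4e^{-Mt^2/72}$. Theorem \ref{thm:linear} therefore also holds with $p=4e^{-M\epsilon^2(1-\rho)^2/72}$.

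Let $B=\|P\be\|^2$ for a fixed unit vector $\be$. By rotation invariance, $\|P\bu\|^2$ has the law of $B\|\bu\|^2$ whenever $\bu$ is independent of $A$. In particular, $B\|\bg\|^2$ is $\chi^2_M$ for an independent standard Gaussian vector $\bg$. Jensen's inequality in $\bg$, together with $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda NB}\le\E e^{\lambda B\|\bg\|^2}=(1-2\lambda)^{-M/2}\le e^{M(\lambda+2\lambda^2)},\qquad|\lambda|\le1/4.
\end{equation}
Put $\tau=t/3$. Markov's inequality with $\lambda=\pm\tau/4$ yields $\Prob(|B/\rho-1|>\tau)\le2e^{-M\tau^2/8}$.

Let $\theta$ be one coordinate of a uniform unit vector independent of $A$. Then $\theta^2$ has the law that $B$ has when $M=1$. So (\ref{eq:mgf}) gives $\E e^{N\theta^2/4}\le\sqrt2$, and hence $\Prob(|\theta|>\tau)\le\sqrt2\,e^{-N\tau^2/4}$.

If $\mu=0$, then (\ref{eq:key}) always holds. Otherwise $Z/\mu$ has the law of $(B/\rho)(1+\gamma\theta)$, where $\gamma=2\|\bv\|l/(\|\bv\|^2+l^2)\in[0,1]$. Outside the two events above, this product differs from $1$ by at most $2\tau+\tau^2\le t$. Their probabilities sum to at most $4e^{-Mt^2/72}$, as claimed.

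\end{document}
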